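# The cost of continuity in sparse approximation of exponential sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close to optimal a reduction of signals to $K$ exponentials can be if its output depends continuously on its input. In the $\ell^2$-norm, no continuous method can guarantee a factor smaller than $\sqrt{K+1}$ against the best $K$-term error. Using AAK theory with a signal-dependent weight, we construct a continuous method on all of $\ell^2$ that has exactly this factor. Confluent sums are admitted as outputs. Against the best $J$-term error, $1\le J\le K$, the exact factor is $\sqrt{(K+1)/(K+1-J)}$. If the best of $m$ continuous methods may be chosen, the optimal factor against the best $K$-term error has order $\lceil (K+1)/m\rceil^{1/2}$. The lower bounds extend to $\ell^p$, $1\le p<\infty$, with exponent $1/p$. They need only signals with $K+1$ positive nodes and nonnegative coefficients.

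## 1 Introduction

Many signals in system theory are modelled by decaying exponential sums $\mathbf f=(f_k)_{k=0}^\infty$,
$$
f_k=\sum_{j=1}^N a_j z_j^k,\qquad a_j\in\mathbb C,\quad |z_j|<1, \tag{1.1}
$$
and one would like to replace them by shorter sums. Let $\Sigma_K$ be the $\ell^2$-closure of the set of sums with at most $K$ terms, and put
$$
E_K(\mathbf f)_p:=\inf_{\mathbf g\in\Sigma_K}\|\mathbf f-\mathbf g\|_p,\qquad E_K(\mathbf f):=E_K(\mathbf f)_2 .
$$

Plonka and Pototskaia [15] ask, for $p=1$ and $p=2$, how to reach the least error with a given number of terms, and how many terms a given accuracy requires. Their algorithm combines Prony's method with the theory of Adamjan, Arov and Krein (AAK) [1]. Its $\ell^2$-error is at most the singular value $\sigma_K$ of the Hankel matrix of $\mathbf f$. This error can exceed $E_K(\mathbf f)$ by an arbitrary factor, see Section 5.

The AAK approximant does have an advantage over the best $\ell^2$-approximant: it varies continuously with the parameters in (1.1). We ask how far its accuracy can be improved while continuity is kept. What is the smallest $C$ for which a continuous map $\Phi$ with values in $\Sigma_K$ satisfies
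$$
\|\mathbf f-\Phi(\mathbf f)\|_2\le C\,E_K(\mathbf f)\qquad\text{for all }\mathbf f\,? \tag{1.2}
$$
How much is gained by using additional terms, or by running several methods and keeping the best result?

Best $\ell^2$-approximation from $\Sigma_K$ is rational approximation in the Hardy space $H^2$, and its solution need not be unique, see e.g. [2]. Baratchart and Seyfert [6] developed an AAK theory for this problem. Lower bounds for $E_K(\mathbf f)$ itself are derived from that theory in [4, 5].

Maps satisfying (1.2) are known as continuous multiplicative $\varepsilon$-selections, with $C=1+\varepsilon$. For real rational functions on an interval, Konyagin [12] showed that continuity costs arbitrarily little in the uniform norm. Tsar'kov [19] showed that this fails in $L^p$, $1<p<\infty$. Ryutin studied uniform continuity [16] and the space $L^1$ [17]; see [3] for a survey. We are not aware of an earlier lower bound for $C$ in (1.2) that grows with $K$, or of a determination of its optimal value.

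Topological arguments also underlie the nonlinear widths of DeVore, Howard and Micchelli [9] and Smale's bounds on branching in algorithms [18]. Widths measure the worst error over a class, whereas (1.2) compares with the best error of each individual signal.

**Contribution of this paper.** We prove that the smallest constant in (1.2) is exactly $\sqrt{K+1}$. We also find the exact constant when $E_K$ is replaced by $E_J$ with $1\le J\le K$, and one map attains all these constants simultaneously. For the best of $m$ continuous methods we determine the optimal constant in (1.2) up to a factor $9$. In particular, a bounded loss requires a number of candidates proportional to $K$, and that many suffice.

The lower bounds hold in every $\ell^p$, $1\le p<\infty$. In $\ell^1$ a single continuous method loses at least the factor $K+1$. We prove matching upper bounds only for $p=2$.

Section 2 collects the tools, and Section 3 states the results. The lower bounds are proved in Sections 4.1 and 4.2, and the optimal maps are constructed in Sections 4.3 and 4.4. Section 5 contains two explicit examples.

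## 2 Preliminaries

Sequences are complex and indexed by $\mathbb N_0$, and $\mathbf S$ is the forward shift. The unit circle $\mathbb T$ carries normalized arc length. We write $P_-$ for the orthogonal projection of $L^2(\mathbb T)$ onto $H^2_-:=L^2\ominus H^2$. To $\mathbf f\in\ell^2$ we assign
$$
\mathbf\Gamma_{\mathbf f}:=(f_{j+k})_{j,k=0}^\infty,\qquad F_{\mathbf f}(z):=\sum_{k=0}^\infty f_kz^{-k-1}.
$$
The map $\mathbf f\mapsto F_{\mathbf f}$ is an isometry of $\ell^2$ onto $H^2_-$.

**Hankel matrices of finite rank.** By Kronecker's theorem [14, Ch. 1], the following are equivalent for $\mathbf g\in\ell^2$:

- $\mathbf g\in\Sigma_K$;
- $\operatorname{rank}\mathbf\Gamma_{\mathbf g}\le K$;
- $F_{\mathbf g}$ is rational of degree at most $K$, with all poles in the open unit disc.

Thus $\Sigma_K\subset\ell^1$. Multiple poles correspond to confluent sums. These are $\ell^1$-limits of ordinary $K$-term sums, so admitting them does not change $E_K(\mathbf f)_p$. Since the rank condition is expressed by minors, $\Sigma_K$ is weakly closed in $\ell^2$. Hence $E_K(\mathbf f)$ is attained.

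**The AAK theorem.** For $\varphi\in L^\infty$ let $H_\varphi:H^2\to H^2_-$ be given by $H_\varphi u=P_-(\varphi u)$. If $P_-\varphi=F_{\mathbf f}$, its matrix is $\mathbf\Gamma_{\mathbf f}$. For $\mathbf f\in\ell^1$ we abbreviate $H_{\mathbf f}:=H_{F_{\mathbf f}}$. This operator is compact and has norm at most $\|\mathbf f\|_1$. Singular values are numbered $\sigma_0\ge\sigma_1\ge\cdots$.

**Theorem 2.1** ([1], [14, Ch. 4, §1]). *Let $\varphi\in L^\infty$ be such that $H_\varphi$ is compact. There is exactly one $\psi\in L^\infty$ with $\operatorname{rank}H_\psi\le K$ and $\|\varphi-\psi\|_\infty\le\sigma_K(H_\varphi)$. It satisfies $|\varphi-\psi|=\sigma_K(H_\varphi)$ almost everywhere.*

**Coverings.** Let $\Delta:=\{x\in[0,\infty)^{K+1}:x_0+\dots+x_K=1\}$. We use a classical variant of the Knaster–Kuratowski–Mazurkiewicz lemma.

**Lemma 2.2.** *Let closed sets $C_0,\dots,C_K\subset\Delta$ cover $\Delta$, and suppose that $C_j$ contains the face $\{x_j=0\}$ for each $j$. Then these sets have a common point.*

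**Proof.** Suppose they do not. Then $T(x)_{j+1}:=\operatorname{dist}(x,C_j)/\sum_i\operatorname{dist}(x,C_i)$, with indices modulo $K+1$, defines a continuous map $\Delta\to\Delta$. By Brouwer's theorem it has a fixed point $x$, which lies in some $C_j$. Then $x_{j+1}=0$, so $x\in C_{j+1}$. Repeating this step gives $x=0$, a contradiction. $\square$

The next statement combines the countable sum theorem for covering dimension with Ostrand's theorem, see [10, §§3.1–3.2].

**Theorem 2.3.** *Let the metric space $X$ be a countable union of compact sets, each homeomorphic to a subset of $\mathbb R^d$. Every open cover of $X$ has a subordinate locally finite partition of unity whose members can be coloured with $d+1$ colours, such that two members of the same colour are never nonzero at the same point.*

## 3 Continuous methods for sparse approximation

From now on $K\ge1$. Let $\mathcal P_{K+1}$ be the set of signals (1.1) with $N=K+1$, distinct nodes $z_j\in(0,1)$ and coefficients $a_j\ge0$.

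We call $\Phi:\mathcal P_{K+1}\to\Sigma_K$ *coefficient-continuous* if, for every fixed choice of nodes, each entry of $\Phi(\mathbf f)$ is a continuous function of $(a_j)\in[0,\infty)^{K+1}$. Every map that is continuous in the $\ell^p$-norm has this property.

**Theorem 3.1.** *Let $1\le p<\infty$.*

1. *Let $1\le J\le K$, and let $\Phi:\mathcal P_{K+1}\to\Sigma_K$ be coefficient-continuous. If $\|\mathbf f-\Phi(\mathbf f)\|_p\le C\,E_J(\mathbf f)_p$ for all $\mathbf f\in\mathcal P_{K+1}$, then*
$$
C\ge\Big(\frac{K+1}{K+1-J}\Big)^{1/p}.
$$
2. *Let $\Phi_1,\dots,\Phi_m:\mathcal P_{K+1}\to\Sigma_K$ be coefficient-continuous. If $\min_l\|\mathbf f-\Phi_l(\mathbf f)\|_p\le C\,E_K(\mathbf f)_p$ for all $\mathbf f\in\mathcal P_{K+1}$, then*
$$
C\ge\Big\lceil\frac{K+1}{m}\Big\rceil^{1/p}.
$$

For $p=2$ these bounds are matched by maps that accept every signal and are continuous in norm.

**Theorem 3.2.**

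1. *There is a continuous map $\Phi:\ell^2\to\Sigma_K$ such that, for all $\mathbf f\in\ell^2$ and all $1\le J\le K$,*
$$
\|\mathbf f-\Phi(\mathbf f)\|_2\le\Big(\frac{K+1}{K+1-J}\Big)^{1/2}E_J(\mathbf f).
$$
2. *For each $m\ge1$ there are continuous maps $\Phi_1,\dots,\Phi_m:\ell^2\to\Sigma_K$ such that, for all $\mathbf f\in\ell^2$,*
$$
\min_l\|\mathbf f-\Phi_l(\mathbf f)\|_2\le9\,\Big\lceil\frac{K+1}{m}\Big\rceil^{1/2}E_K(\mathbf f).
$$

Both theorems are proved in Section 4. They determine how many terms a continuous method needs.

**Corollary 3.3.** *Let $J\ge1$ and $C>1$. A continuous map $\Phi:\ell^2\to\Sigma_K$ with $\|\mathbf f-\Phi(\mathbf f)\|_2\le C\,E_J(\mathbf f)$ for all $\mathbf f$ exists if and only if*
$$
K+1\ge\frac{C^2}{C^2-1}\,J .
$$

**Proof.** Such a map fixes $\Sigma_J$, which forces $K\ge J$. The displayed inequality also forces $K\ge J$. In this range it is equivalent to $C^2\ge(K+1)/(K+1-J)$, and the first parts of the two theorems apply. $\square$

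For instance, the factor $\sqrt2$ requires exactly $2J-1$ terms.

**Remarks 3.4.**

1. Theorem 3.1(2) covers any procedure that applies a fixed number of continuous steps to $m$ continuously chosen initial guesses and keeps the best outcome. The final choice may be discontinuous, and the procedure may know the nodes of the input. The theorem does not bound the running time of algorithms with unrestricted branching.
2. The maps in Theorem 3.2 are built with partitions of unity. We claim no modulus of continuity and no complexity bound for them.
3. The ratio $(K+1)/(K+1-J)$ is also known from column subset selection for matrices [11]. That result concerns a different restriction on the approximant and is not used here.

## 4 Hankel matrices, coverings and weights

Throughout this section $N:=K+1$.

### 4.1 A basic property of Hankel matrices of low rank

We first show that a sequence in $\Sigma_K$ must miss one of $K+1$ exponentials with very different decay rates. This holds uniformly, whatever its nodes and however much its terms cancel.

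**Lemma 4.1.** *Let $1\le p<\infty$ and $0<\eta<1$. There are distinct $z_0,\dots,z_K\in(0,1)$, positive multiples $\mathbf e_j$ of $(z_j^k)_{k\ge0}$ with $\|\mathbf e_j\|_p=1$, and linear functionals $\lambda_0,\dots,\lambda_K$, each involving finitely many entries, such that*

- (a) $\|\sum_jx_j\mathbf e_j\|_p\le(1+\eta)\|x\|_p$ *for all* $x\in\mathbb C^{N}$;
- (b) $\sum_j|\lambda_j(\mathbf h)|^p\le\|\mathbf h\|_p^p$ *for all* $\mathbf h\in\ell^p$;
- (c) $|\lambda_i(\mathbf e_j)-\delta_{ij}|\le\eta$ *for all* $i,j$;
- (d) $\min_j|\lambda_j(\mathbf g)|\le\eta\|\mathbf g\|_p$ *for all* $\mathbf g\in\Sigma_K$.

**Proof.** 1. Let $p'$ be the conjugate exponent. The function $p^{1/p}e^{-t}$ has norm $1$ in $L^p(0,\infty)$. Hence we can fix a nonnegative $\phi\in C_c^1(0,\infty)$ with
$$
\|\phi\|_{L^{p'}}=1,\qquad 1-\frac\eta2<p^{1/p}\int_0^\infty\phi(t)e^{-t}\,dt\le1 .
$$
For a large integer $n$ put $n_j:=n^{2j+1}$ and $z_j:=e^{-1/n_j}$. Let $\mathbf v_j$ be the sequence $(\phi(k/n_j))_{k\ge0}$, normalized in $\ell^{p'}$. The normalizing factor is asymptotic to $n_j^{-1/p'}$. Define $\lambda_j(\mathbf h):=\sum_kh_k(\mathbf v_j)_k$. All limits below refer to $n\to\infty$ with $K,p,\phi$ fixed.

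2. The intervals $I_j:=[n^{2j},n^{2j+2})$ are disjoint, and $\mathbf v_j$ is supported in $I_j$ for large $n$. Hölder's inequality gives (b). Moreover,
$$
\sum_{k\notin I_j}(\mathbf e_j)_k^p=1-e^{-p/n}+e^{-pn}\longrightarrow0 .
$$
This gives (a), and also (c) for $i\ne j$. By convergence of Riemann sums, $\lambda_j(\mathbf e_j)\to p^{1/p}\int_0^\infty\phi(t)e^{-t}dt$. This gives (c) for $i=j$.

3. Let $\mathbf g\in\Sigma_K$ with $\|\mathbf g\|_p=1$. Let $\mathbf u_i$ have the entries $n^{-2i}$ for $0\le k<n^{2i}$ and zeros elsewhere. The $N\times N$ matrix with entries
$$
M_{ij}:=\mathbf u_i^T\mathbf\Gamma_{\mathbf g}\mathbf v_j=\sum_kg_k(\mathbf u_i*\mathbf v_j)_k,\qquad 0\le i,j\le K,
$$
is singular, because $\operatorname{rank}\mathbf\Gamma_{\mathbf g}\le K$.

Young's inequality gives $|M_{ij}|\le\|\mathbf u_i\|_1\|\mathbf v_j\|_{p'}=1$. For $j<i$ it also gives
$$
|M_{ij}|\le\|\mathbf u_i\|_{p'}\|\mathbf v_j\|_1=O\big(n^{-2i/p}n_j^{1/p}\big)=O(n^{-1/p}).
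$$
Further, $\|\mathbf S\mathbf v_i-\mathbf v_i\|_{p'}=O(1/n_i)$, and $\mathbf u_i*\mathbf v_i$ is an average of shifts of $\mathbf v_i$ by fewer than $n^{2i}$ places. Hence $M_{ii}=\lambda_i(\mathbf g)+O(1/n)$.

In the expansion of $\det M=0$, every term other than the diagonal product contains an entry below the diagonal. Therefore $\prod_i|\lambda_i(\mathbf g)|=O(n^{-1/p})$, uniformly in $\mathbf g$. This proves (d) for large $n$. $\square$

### 4.2 Proof of the lower bounds

By Lemma 4.1, every output misses at least one exponential. Lemma 2.2 will provide an input at which a continuous method misses all of them.

**Proof of Theorem 3.1.** Apply Lemma 4.1 with $\eta\le1/(6N^2)$. For $x\in\Delta$ put $\mathbf f_x:=\sum_jx_j\mathbf e_j\in\mathcal P_{K+1}$. Then
$$
\|\mathbf f_x\|_p\le1,\qquad|\lambda_j(\mathbf f_x)-x_j|\le\eta. \tag{4.1}
$$

1. Put $\kappa:=((N-J)/N)^{1/p}$. We may assume $C\kappa\le1$. Deleting the $N-J$ smallest coordinates of $x$ and using (a), we obtain
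$$
\|\mathbf f_x-\Phi(\mathbf f_x)\|_p\le C\,E_J(\mathbf f_x)_p\le C\kappa(1+\eta)\|x\|_p. \tag{4.2}
$$
In particular $\|\Phi(\mathbf f_x)\|_p\le3$. Consider
$$
C_j:=\{x\in\Delta:\ |\lambda_j(\mathbf f_x-\Phi(\mathbf f_x))|\ge x_j-4\eta\}.
$$
This set is closed, since $\lambda_j$ involves finitely many entries, and it contains the face $\{x_j=0\}$. By (d) and (4.1) the sets $C_j$ cover $\Delta$.

Let $x$ be a common point. By (b), Minkowski's inequality and $\|x\|_p\ge N^{1/p-1}$,
$$
\|\mathbf f_x-\Phi(\mathbf f_x)\|_p\ge\|x\|_p-4\eta N^{1/p}\ge(1-4N\eta)\|x\|_p .
$$
Together with (4.2) this gives $C\kappa\ge(1-4N\eta)/(1+\eta)$. Letting $\eta\to0$ proves the first assertion.

2. Put $q:=\lceil N/m\rceil$. We may assume $C\le N$. Let $\xi(x):=\min_jx_j$, so that $E_K(\mathbf f_x)_p\le\xi(x)\le1/N$. The sets
$$
G_l:=\{x\in\Delta:\ \|\mathbf f_x-\Phi_l(\mathbf f_x)\|_p\le C\xi(x)\}
$$
cover $\Delta$, and they are closed by Fatou's lemma. On $G_l$ we have $\|\Phi_l(\mathbf f_x)\|_p\le2$. By (d) and (4.1), Lemma 2.2 therefore applies to
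$$
C_j:=\bigcup_{l=1}^m\{x\in G_l:\ |\lambda_j(\mathbf f_x-\Phi_l(\mathbf f_x))|\ge x_j-3\eta\}.
$$
Let $x$ be a common point and $\xi=\xi(x)$. For each $j$ choose an index $l(j)$ that witnesses $x\in C_j$.

Taking $j$ with $x_j\ge1/N$ and using (b), we find
$$
N\xi\ge C\xi\ge\frac1N-3\eta\ge\frac1{2N}.
$$
Thus $\xi\ge1/(2N^2)\ge3\eta$. Some index $l$ equals $l(j)$ for at least $q$ values of $j$. For this $l$, property (b) gives
$$
C\xi\ge\|\mathbf f_x-\Phi_l(\mathbf f_x)\|_p\ge q^{1/p}(\xi-3\eta)\ge q^{1/p}\,\xi\,(1-6N^2\eta).
$$
Divide by $\xi$ and let $\eta\to0$. $\square$

### 4.3 Basic properties of weighted AAK approximants

Frequency weights were introduced into Hankel-norm approximation by Latham and Anderson [13]. The relation between the $\ell^2$-problem and AAK theory is studied in [6]. Our task is to choose a good weight continuously.

Let $\mathcal W$ be the set of strictly positive continuous functions on $\mathbb T$, with the uniform metric. Let $\mathcal W_1$ be the convex subset of those with integral $1$. For $\mu\in\mathcal W$ put $\|u\|_\mu^2:=\int|u|^2\mu$. For $\mathbf h\in\ell^1$ let
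$$
s_j(\mathbf h,\mu):=\inf_{\substack{V\subset H^2\text{ closed subspace}\\ \operatorname{codim}V\le j}}\ \sup_{0\ne u\in V}\frac{\|H_{\mathbf h}u\|_2}{\|u\|_\mu}
$$
be the singular values of $H_{\mathbf h}$ on $(H^2,\|\cdot\|_\mu)$. The formula shows that they are continuous on $\ell^1\times\mathcal W$. Taking $V=\ker H_{\mathbf g}$, we see that
$$
\mathbf g\in\Sigma_j,\quad|F_{\mathbf h}-F_{\mathbf g}|^2\le c^2\mu\qquad\Longrightarrow\qquad s_j(\mathbf h,\mu)\le c. \tag{4.3}
$$

The next lemma is a weighted form of a familiar continuity property of AAK approximants, cf. [8].

**Lemma 4.2.** *There is a map $A:\ell^1\times\mathcal W\to\Sigma_K$, continuous with respect to the $\ell^2$-norm on $\Sigma_K$, such that*
$$
\|\mathbf h-A(\mathbf h,\mu)\|_2\le s_K(\mathbf h,\mu)\Big(\int\mu\Big)^{1/2}. \tag{4.4}
$$
*For $\mu=1$ it gives the usual AAK approximant.*

**Proof.** 1. Let $s=s_K(\mathbf h,\mu)$, and let $w$ be an outer function with $|w|^2=\mu$. Then $w,1/w\in H^\infty$. The operator $H_{F_{\mathbf h}/w}$ maps $u$ to $H_{\mathbf h}(u/w)$, so it is compact and has the singular values $s_j(\mathbf h,\mu)$.

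For $R\in L^\infty$, the Hankel operators with symbols $F_{\mathbf h}-R$ and $(F_{\mathbf h}-R)/w$ have the same rank. Apply Theorem 2.1 to $\varphi=F_{\mathbf h}/w$, writing $\psi=(F_{\mathbf h}-R)/w$. It follows that exactly one $R$ satisfies
$$
|R|\le s\sqrt\mu\ \text{ a.e.},\qquad F_{\mathbf h}-P_-R=F_{\mathbf g}\ \text{ for some }\mathbf g\in\Sigma_K, \tag{4.5}
$$
and that $|R|=s\sqrt\mu$ a.e. Put $A(\mathbf h,\mu):=\mathbf g$. Then $\|\mathbf h-\mathbf g\|_2\le\|R\|_2$, which is (4.4).

2. Let $(\mathbf h_n,\mu_n)\to(\mathbf h,\mu)$, with corresponding functions $R_n$. Their moduli converge uniformly to $s\sqrt\mu$. Since $\Sigma_K$ is weakly closed, every weak $L^2$-limit of a subsequence satisfies (4.5), and so equals $R$. Hence $R_n\to R$ weakly. As $\|R_n\|_2\to\|R\|_2$, the convergence is strong, and $A$ is continuous. $\square$

To average weights we need a convex condition that controls $s_K$. For $\mathbf h\in\ell^1\setminus\Sigma_K$ put
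$$
\Psi(\mathbf h,\mu):=\sum_{j=0}^Ks_j(\mathbf h,\mu)^{-2}.
$$
This function is continuous, and
$$
s_K(\mathbf h,\mu)\le\sqrt{N/\Psi(\mathbf h,\mu)}. \tag{4.6}
$$

**Lemma 4.3.** *For $\mathbf h\in\ell^1\setminus\Sigma_K$, the function $\mu\mapsto\Psi(\mathbf h,\mu)$ is concave on $\mathcal W$.*

**Proof.** We verify the following form of Ky Fan's minimum principle:
$$
\Psi(\mathbf h,\mu)=\min\Big\{\sum_{j=0}^K\|u_j\|_\mu^2:\ H_{\mathbf h}u_0,\dots,H_{\mathbf h}u_K\text{ are orthonormal}\Big\}.
$$
The first $N$ normalized singular vectors, divided by their singular values, give the value $\Psi(\mathbf h,\mu)$.

Conversely, take any admissible family. A unitary $N\times N$ transformation makes the $u_j$ orthogonal for the weight $\mu$, and it preserves both the sum and the constraint. The restriction of $H_{\mathbf h}$ to their span then has the singular values $1/\|u_j\|_\mu$. In decreasing order these are at most $s_0,\dots,s_K$. So the sum is at least $\Psi(\mathbf h,\mu)$.

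The constraint does not involve $\mu$. Thus $\Psi(\mathbf h,\cdot)$ is a minimum of linear functions. $\square$

The error bound we aim at is
$$
D(\mathbf f):=\min_{1\le J\le K}\Big(\frac N{N-J}\Big)^{1/2}E_J(\mathbf f).
$$
The function $D$ is continuous on $\ell^2$ and vanishes exactly on $\Sigma_K$. The strict inequality in the next lemma is what allows us to attain the optimal constant.

**Lemma 4.4.** *Every $\mathbf f^0\in\ell^2\setminus\Sigma_K$ is the centre of an open ball $B\subset\ell^2\setminus\Sigma_K$ with the following property. For all $\mathbf f\in B$ and $\mathbf h\in B\cap\ell^1$ there is $\mu\in\mathcal W_1$ with*
$$
\|\mathbf f-\mathbf h\|_2+\sqrt{N/\Psi(\mathbf h,\mu)}<D(\mathbf f). \tag{4.7}
$$

**Proof.** 1. Let $J$ attain the minimum in $D(\mathbf f^0)$. Choose $\mathbf g\in\Sigma_J$ with $\|\mathbf f^0-\mathbf g\|_2=E:=E_J(\mathbf f^0)>0$. Let $B$ have radius $\rho<E_K(\mathbf f^0)$. For $\mathbf h\in B\cap\ell^1$ define
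$$
\nu:=|F_{\mathbf h}-F_{\mathbf g}|^2+\rho^2,\qquad c:=\Big(\int\nu\Big)^{1/2}\le E+2\rho,\qquad\mu:=\nu/c^2 .
$$
By (4.3), $s_j(\mathbf h,\mu)\le c$ for $J\le j\le K$.

2. We next bound $s_0(\mathbf h,\mu)$ uniformly. Put $Q_{\mathbf h}(z):=\sum_k\overline{(h_k-g_k)}\,z^k$, so that $|Q_{\mathbf h}|=|F_{\mathbf h}-F_{\mathbf g}|$ on $\mathbb T$. The corresponding function $Q_{\mathbf f^0}\in H^2$ is not identically zero.

Fix $t\in(0,1)$, larger than the moduli of all poles of $F_{\mathbf g}$, such that $Q_{\mathbf f^0}$ has no zero on $|z|=t$. On this circle $|Q_{\mathbf h}-Q_{\mathbf f^0}|\le\rho(1-t^2)^{-1/2}$. Hence there is $\beta>0$ such that $|Q_{\mathbf h}|\ge\beta$ on it, for all small $\rho$ and all $\mathbf h\in B\cap\ell^1$. For $u\in H^2$ it follows that
$$
\max_{|z|=t}|u(z)|\le\frac{\|Q_{\mathbf h}u\|_2}{\beta\sqrt{1-t^2}}\le\frac{\|u\|_\nu}{\beta\sqrt{1-t^2}} .
$$
The coefficient of $z^{-k-1}$ in $H_{\mathbf g}u$ is $\frac1{2\pi i}\int_{|z|=t}F_{\mathbf g}(z)u(z)z^k\,dz$. Summing the squared moduli over $k$ gives $\|H_{\mathbf g}u\|_2\le L\|u\|_\nu$, with $L$ independent of $u$, $\mathbf h$ and small $\rho$. Since also $\|H_{\mathbf h-\mathbf g}u\|_2\le\|u\|_\nu$, we obtain $s_0(\mathbf h,\mu)\le(1+L)c$.

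3. Because $J\ge1$, the index $0$ is not among those treated in step 1. Hence
$$
\Psi(\mathbf h,\mu)\ge\frac{N-J+(1+L)^{-2}}{c^2}.
$$
The left side of (4.7) is therefore at most
$$
2\rho+(E+2\rho)\Big(\frac N{N-J+(1+L)^{-2}}\Big)^{1/2}.
$$
As $\rho\to0$, this tends to a number strictly smaller than $D(\mathbf f^0)$. By continuity of $D$, (4.7) holds for sufficiently small $\rho$. $\square$

### 4.4 Proof of the upper bounds

**Proof of Theorem 3.2(1).** Let $U:=\ell^2\setminus\Sigma_K$.

1. We first replace $\mathbf f$ by a nearby summable signal. Take a locally finite partition of unity $(\phi_\alpha)$ on $U$ such that $\phi_\alpha$ is supported in the open ball with centre $\mathbf f^\alpha$ and radius $\rho_\alpha/3$. Here $\rho_\alpha$ is the radius that Lemma 4.4 provides at $\mathbf f^\alpha$. Choose $\mathbf h^\alpha\in\ell^1$ in the same small ball, and put
$$
\mathbf h(\mathbf f):=\sum_\alpha\phi_\alpha(\mathbf f)\,\mathbf h^\alpha .
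$$
This is a continuous map $U\to\ell^1$.

Given $\mathbf f$, choose $\alpha$ with maximal $\rho_\alpha$ among the indices with $\phi_\alpha(\mathbf f)>0$. Every index $\gamma$ with $\phi_\gamma(\mathbf f)>0$ satisfies
$$
\|\mathbf h^\gamma-\mathbf f^\alpha\|_2\le\|\mathbf h^\gamma-\mathbf f^\gamma\|_2+\|\mathbf f^\gamma-\mathbf f\|_2+\|\mathbf f-\mathbf f^\alpha\|_2<\rho_\alpha .
$$
So both $\mathbf f$ and $\mathbf h(\mathbf f)$ lie in the ball of Lemma 4.4 around $\mathbf f^\alpha$.

2. Let $\mathcal M(\mathbf f)$ be the set of all $\mu\in\mathcal W_1$ that satisfy (4.7) with $\mathbf h=\mathbf h(\mathbf f)$. It is nonempty by step 1 and convex by Lemma 4.3. For fixed $\mu$, the set $U_\mu:=\{\mathbf f\in U:\mu\in\mathcal M(\mathbf f)\}$ is open.

We now use Browder's selection argument [7]. Take a locally finite partition of unity $(\psi_\gamma)$ on $U$ with $\psi_\gamma$ supported in some $U_{\mu_\gamma}$. Then $\mu(\mathbf f):=\sum_\gamma\psi_\gamma(\mathbf f)\mu_\gamma$ is continuous from $U$ to $\mathcal W_1$, and $\mu(\mathbf f)\in\mathcal M(\mathbf f)$ by convexity.

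3. Define $\Phi(\mathbf f):=A(\mathbf h(\mathbf f),\mu(\mathbf f))$ on $U$ and $\Phi(\mathbf f):=\mathbf f$ on $\Sigma_K$. By (4.4), (4.6) and (4.7),
$$
\|\mathbf f-\Phi(\mathbf f)\|_2\le D(\mathbf f)\qquad\text{for all }\mathbf f\in\ell^2 .
$$
Lemma 4.2 gives continuity on $U$. The last inequality gives continuity at the points of $\Sigma_K$, where $D$ vanishes. $\square$

**Proof of Theorem 3.2(2).** Put $q:=\lceil N/m\rceil$. We first treat inputs from $\Sigma_{2K}$.

1. Let $X:=\Sigma_{2K}\setminus\Sigma_K$, with the $\ell^2$-metric. A sequence of Hankel rank exactly $n$ is determined by the numerator and the monic denominator of its symbol in lowest terms. This parametrization is continuous and injective on an open subset of $\mathbb C^{2n}$, so it is a homeomorphism on compact subsets. Hence Theorem 2.3 applies to $X$ with $d=8K$.

We apply it to the cover by the sets
$$
\{\mathbf h\in X:\|\mathbf h-\mathbf g\|_2<1.01\,E_K(\mathbf h)\},\qquad\mathbf g\in\Sigma_K .
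$$
We obtain a coloured partition of unity $(\phi_\alpha)$ and sequences $\mathbf g^\alpha\in\Sigma_K$ such that $\|\mathbf h-\mathbf g^\alpha\|_2<1.01\,E_K(\mathbf h)$ wherever $\phi_\alpha(\mathbf h)>0$.

Since $8K+1\le8qm$, the colours can be divided into $m$ classes of at most $8q$ colours each. Let $\mathcal I_l$ be the set of indices whose colour is in class $l$.

2. Fix $l$ and define continuous functions on $X$ by
$$
b_l:=\sum_{\alpha\in\mathcal I_l}\phi_\alpha,\qquad\chi_l:=\max\Big\{0,\frac1m-b_l\Big\},\qquad t_\alpha:=\frac{\mathbf 1_{\mathcal I_l}(\alpha)+\chi_l}{b_l+\chi_l}\,\phi_\alpha .
$$
The denominator is at least $1/m$, and $\sum_\alpha t_\alpha=1$. For $\mathbf h\in X$ put
$$
\mathbf y:=\sum_\alpha t_\alpha(\mathbf h)\,\mathbf g^\alpha,\qquad\mu:=\sum_\alpha t_\alpha(\mathbf h)\,|F_{\mathbf y}-F_{\mathbf g^\alpha}|^2+0.01\,E_K(\mathbf h)^2 .
$$
The pair $(\mathbf y,\mu)\in\ell^1\times\mathcal W$ depends continuously on $\mathbf h$. So $\Theta_l(\mathbf h):=A(\mathbf y,\mu)$ is continuous on $X$.

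Suppose that $n$ of the numbers $t_\alpha(\mathbf h)$ are nonzero. One of them is at least $1/n$, and for that index $|F_{\mathbf y}-F_{\mathbf g^\alpha}|^2\le n\mu$. By (4.3), $s_K(\mathbf y,\mu)\le\sqrt n$. We use (4.4), the Cauchy–Schwarz inequality and the identity
$$
\|\mathbf h-\mathbf y\|_2^2+\sum_\alpha t_\alpha\|\mathbf y-\mathbf g^\alpha\|_2^2=\sum_\alpha t_\alpha\|\mathbf h-\mathbf g^\alpha\|_2^2
$$
to get
$$
\begin{aligned}
\|\mathbf h-\Theta_l(\mathbf h)\|_2&\le\|\mathbf h-\mathbf y\|_2+\sqrt n\,\Big(\int\mu\Big)^{1/2}\\
&\le\sqrt{n+1}\,\Big(\sum_\alpha t_\alpha\|\mathbf h-\mathbf g^\alpha\|_2^2+0.01\,E_K(\mathbf h)^2\Big)^{1/2}\\
&\le1.02\,\sqrt{n+1}\,E_K(\mathbf h).
\end{aligned}
$$
We always have $n\le8K+1$. Hence $\Theta_l$ extends continuously to $\Sigma_{2K}$ by the identity on $\Sigma_K$.

At every $\mathbf h\in X$ some $l$ has $b_l(\mathbf h)\ge1/m$. For this $l$ we have $\chi_l(\mathbf h)=0$, so $n\le8q$. As $8q+1\le9q$,
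$$
\min_l\|\mathbf h-\Theta_l(\mathbf h)\|_2\le3.06\,\sqrt q\,E_K(\mathbf h),\qquad\mathbf h\in\Sigma_{2K}. \tag{4.8}
$$

3. Part (1), with $2K$ terms and $J=K$, gives a continuous map $\Phi:\ell^2\to\Sigma_{2K}$ with $\|\mathbf f-\Phi(\mathbf f)\|_2\le\sqrt2\,E_K(\mathbf f)$. Then $E_K(\Phi(\mathbf f))\le(1+\sqrt2)E_K(\mathbf f)$. By (4.8), the maps $\Phi_l:=\Theta_l\circ\Phi$ achieve the factor
$$
\sqrt2+3.06\,(1+\sqrt2)\sqrt q<9\sqrt q .\qquad\square
$$

**Consequence for Prony-like methods.** Suppose that a $K$-term signal is to be recovered from noisy data. A best $\ell^2$-fit amplifies the noise by at most the factor $2$, by the triangle inequality. For continuous estimators no bound independent of $K$ is possible.

**Corollary 4.5.** *Let $L_K$ be the infimum of all $L$ for which some continuous $\Phi:\ell^2\to\Sigma_K$ satisfies*
$$
\|\Phi(\mathbf g+\mathbf e)-\mathbf g\|_2\le L\|\mathbf e\|_2\qquad\text{for all }\mathbf g\in\Sigma_K,\ \mathbf e\in\ell^2 .
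$$
*Then $|L_K-\sqrt{K+1}|\le1$.*

**Proof.** Such a map satisfies (1.2) with $C=L+1$. Conversely, (1.2) implies the displayed bound with $L=C+1$. Now apply the first parts of Theorems 3.1 and 3.2 with $J=K$. $\square$

## 5 Examples

**Example 1.** The decay rates in Lemma 4.1 differ enormously. In $\ell^2$ the obstruction also occurs for equally spaced nodes at a distance of order $K^{-3}$ from the circle.

Let $N=K+1$, $\omega=e^{2\pi i/N}$, $0<\varepsilon<2/3$ and $r=1-\varepsilon/N^3$. Put
$$
\mathbf e_j:=\sqrt{1-r^2}\,(r^k\omega^{jk})_{k\ge0},\qquad\mathbf f_x:=\sum_{j=0}^Kx_j\mathbf e_j\quad(x\in\Delta).
$$
Then $\|\mathbf S^a\mathbf e_j-\omega^{-ja}\mathbf e_j\|_2^2=2-2r^a\le2a(1-r)$.

For $\mathbf g\in\Sigma_K$, the matrix $(N^{-1/2}\langle\mathbf g,\mathbf S^a\mathbf e_j\rangle)_{a,j=0}^K$ is singular, since $\langle\mathbf g,\mathbf S^a\mathbf e_j\rangle=(\mathbf\Gamma_{\mathbf g}\overline{\mathbf e}_j)_a$. In the Frobenius norm it lies within $N\sqrt{1-r}\,\|\mathbf g\|_2$ of the product of the unitary matrix $(N^{-1/2}\omega^{ja})_{a,j}$ and $\operatorname{diag}(\langle\mathbf g,\mathbf e_j\rangle)$. Therefore
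$$
\min_j|\langle\mathbf g,\mathbf e_j\rangle|\le\sqrt{\varepsilon/N}\,\|\mathbf g\|_2 .
$$

Let $x\mapsto\mathbf g_x\in\Sigma_K$ be any norm-continuous choice of approximants. Apply Lemma 2.2 to the sets
$$
\{x_j=0\}\cup\big\{|\langle\mathbf g_x,\mathbf e_j\rangle|\le\sqrt{\varepsilon/N}\,\|\mathbf g_x\|_2\big\}.
$$
At a common point $x$ we have $|\langle\mathbf g_x,\mathbf f_x\rangle|\le\sqrt{\varepsilon/N}\,\|\mathbf g_x\|_2$. On the other hand,
$$
\|\mathbf f_x\|_2^2=\frac{1-r^2}{1-r^{2N}}\sum_{k=0}^{K}r^{2k}\Big|\sum_jx_j\omega^{jk}\Big|^2\ge r^{2N}\|x\|_2^2\ge\Big(1-\frac\varepsilon2\Big)\|x\|_2^2 .
$$
Since $\|x\|_2^2\ge1/N$, it follows that
$$
\|\mathbf f_x-\mathbf g_x\|_2^2\ge\|\mathbf f_x\|_2^2-\frac\varepsilon N\ge\Big(1-\frac{3\varepsilon}2\Big)\|x\|_2^2>0 .
$$
The best error satisfies $E_K(\mathbf f_x)^2\le\min_jx_j^2\le\|x\|_2^2/N$. So every norm-continuous method loses at least the factor $\sqrt{(1-3\varepsilon/2)(K+1)}$ on this one set of nodes. For small $\varepsilon$, its output at the point $x$ is almost orthogonal to its input.

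**Example 2.** Without a weight, the algorithm of [15] has no finite factor, even for $K=1$. For real $|z|<1$ write $\mathbf e(z):=\sqrt{1-z^2}\,(z^k)_{k\ge0}$. Take
$$
f_k=\tfrac34\,2^{-k}+2(1-r^2)r^k,\qquad\text{so that}\qquad\mathbf\Gamma_{\mathbf f}=\mathbf e(\tfrac12)\mathbf e(\tfrac12)^T+2\,\mathbf e(r)\mathbf e(r)^T .
$$
As $r\to1$, the inner product $\gamma:=\langle\mathbf e(\frac12),\mathbf e(r)\rangle$ tends to $0$. Hence $\sigma_0\to2$ and $\sigma_1\to1$. The singular vector for $\sigma_1$ is a multiple of $\mathbf e(\frac12)-\beta\,\mathbf e(r)$, where $\beta=2\gamma/(2-\sigma_1)\to0$.

The algorithm takes as its node the zero $z$ of the power series of this vector. This zero solves
$$
\tfrac{\sqrt3}2\,(1-rz)=\beta\sqrt{1-r^2}\,(1-z/2),
$$
so $z\to1$. The output is the orthogonal projection of $\mathbf f$ onto the span of $\mathbf e(z)$. Now $\mathbf e(z)\to0$ weakly, while $\mathbf f\to(\frac34 2^{-k})_{k\ge0}$ in $\ell^2$. The error therefore tends to $\sqrt3/2$.

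In contrast, $E_1(\mathbf f)\le2\sqrt{1-r^2}\to0$. The map of Theorem 3.2(1) has error at most $2\sqrt{2(1-r^2)}$ on these signals.
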